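\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Tpad}{T_{\mathrm{pad}}}

\begin{document}
\title{The exact exponent of trace reconstruction\\ for spiders with long legs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a binary-labeled spider with $n$ nodes and legs of length $d\le\log_{1/q}n$, when each trace loses every non-root node independently with a fixed probability $q\in(0,1)$. Sun and Yue showed that $\exp(\mathcal O((nq^d/d)^{1/3}(\log n)^{2/3}))$ traces suffice, and recent work on strings gives a quasipolynomial bound. We determine the optimal number of traces, up to a factor $\exp((\log\log n)^{\mathcal O(1)})$, whenever $d\ge(\frac13+\varepsilon)\log_{1/q}n$. For the zero-padded traces of Sun and Yue it is $(nq^d)^{3/2}$. For unpadded traces it is $nq^d\min\{(nq^d)^{1/2},(1-q)^{-d}\}$. Both quantities are sublinear in $n$ in this range, and the lower bounds apply to all algorithms.

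\textbf{Keywords:} Trace reconstruction, Spider graphs, Sample complexity
\end{abstract}

\section{Introduction}

In \emph{string trace reconstruction} \cite{levenshtein,bkkm}, an unknown $n$-bit string is sent repeatedly through a channel that deletes each bit independently with probability $q$. One asks how many of the outputs, called \emph{traces}, are needed to recover it. For fixed $q$, the upper bound $\exp(\mathcal O(n^{1/3}))$ of \cite{dos,np} was lowered to $\exp(\tilde{\mathcal O}(n^{1/5}))$ by Chase \cite{chaseupper}, and in 2026 to $\exp((\log n)^{\mathcal O(1)})$ by Burudgunte, Valiant, and Wang \cite{bvw}. Preprints of OpenAI give the upper bound $\exp(\mathcal O((\log n)^3(\log\log n)^6))$ \cite{oaiupper} and the lower bound $n^{\Omega(\log\log n)}$ \cite{oailower}. The latter supersedes the polynomial lower bounds of \cite{hl,chaselower}.

Davies, R\'acz, and Rashtchian \cite{drr} extended the problem to trees. One of their two main examples is the \emph{$(n,d)$-spider}, in which $n/d$ paths of $d$ labeled nodes hang from a common root. For $d\ge\log_{1/q}n$ they reduced the problem to strings of length $d$. For $d\le\log_{1/q}n$ whole legs vanish, and the surviving legs can no longer be matched to their origins. In that regime they obtained $\exp(\mathcal O(d(nq^d)^{1/3}))$ traces for $q<0.7$. Sun and Yue \cite{sy} then proved that
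\begin{equation}\label{eq:sy}
\exp\left(\mathcal O\left((nq^d/d)^{1/3}(\log n)^{2/3}\right)\right)
\end{equation}
traces suffice for every $q$, even after each trace is padded with zeros to the original shape. They asked whether the exponent $1/3$ can be replaced by $1/5$.

The new string bounds also apply to spiders, because concatenating the legs of an unpadded trace gives a string trace of the concatenated labels. The resulting bound is quasipolynomial in $n$. One expects more, since a leg vanishes only with the small probability $q^d$. For strings, Chen, De, Lee, Servedio, and Sinha \cite{cdlss} showed that $\mathcal O(n^{4/3})$ traces suffice at deletion probability $n^{-1/3-\varepsilon}$, and \cite{oaiupper} gives a polynomial bound at deletion probability $n^{-\varepsilon}$ over general alphabets. These two results assume that surviving symbols are seen exactly, whereas a surviving leg is almost always damaged.

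Let $\Tpad(n,d)$ and $T(n,d)$ be the least numbers of padded and unpadded traces from which every $(n,d)$-spider can be recovered with probability at least $1-1/n$. Our main result determines both up to subpolynomial factors.

\begin{theorem}\label{main}
Fix $q\in(0,1)$. There are constants $c,C>0$, depending only on $q$, with the following property. Let $n$ be large, let
\begin{equation}\label{eq:range}
\tfrac13\log_{1/q}n+(\log\log n)^C\le d\le\log_{1/q}n,
\end{equation}
and put $\lambda=nq^d$ and $p=1-q$. Then
\[
c\,(\lambda/d)^{3/2}\le \Tpad(n,d)\le \lambda^{3/2}\,e^{(\log\log n)^C}
\]
and
\[
c\,\frac\lambda d\min\left\{\sqrt{\lambda/d},\,p^{-d}\right\}\le T(n,d)\le\lambda\min\left\{\sqrt\lambda,\,p^{-d}\right\}e^{(\log\log n)^C}.
\]
The lower bounds hold even for success probability $2/3$.
\end{theorem}

For example, let $d\sim\theta\log_{1/q}n$ with $\frac13<\theta<1$. The bound \eqref{eq:sy} is then $\exp(n^{(1-\theta)/3+o(1)})$, while \cref{main} gives
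\[
\Tpad=n^{\frac32(1-\theta)+o(1)},\qquad
T=n^{1-\theta+\min\left\{\frac{1-\theta}2,\ \theta\frac{\log p}{\log q}\right\}+o(1)}.
\]
The two exponents are less than $1$, and they coincide when $q\ge\frac12$. When $q<\frac12$ and $\theta$ is near $\frac13$, padding costs a power of $n$. At $d=\log_{1/q}n$ our bound is $\exp((\log\log n)^{\mathcal O(1)})$, which is also what the reduction of \cite{drr} and the theorem of \cite{bvw} give from the other side.

Some lower restriction on $d$ is needed, since $d=1$ is the string problem and \cite{oailower} applies. We do not know whether the constant $\frac13$ is optimal. As in \cite{sy}, we count traces only, and the algorithm searches over all candidate spiders.

The closest earlier argument is that of \cite{cdlss}. It meets the same threshold $\frac13$, treats periodic and aperiodic stretches separately, and finds the end of a periodic stretch by averaging its observed positions. We keep this outline. The additional work is to carry it out with noisy symbols and at the optimal cost. The use of periodicity to isolate an occurrence of a pattern also appears in \cite{robson,chaseupper}, and reductions to a randomly shifted string appear in \cite{pz,rubinstein}.

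\section{Preliminaries}

Throughout, $q$ is fixed and known, $n$ is large, $d$ divides $n$, and \eqref{eq:range} holds. Implied constants depend only on $q$. A quantity is \emph{negligible} if it is $\mathcal O(n^{-A})$ for every fixed $A$, uniformly in all other choices. We write $X\approx Y$ if $X-Y$ is negligible.

\subsection{Spiders as words}

Put $m=n/d$ and $\Sigma=\{0,1\}^d$. Reading each leg away from the root, and the legs from left to right, we identify a spider with a word $x=x_1\cdots x_m$ over $\Sigma$. Elements of $\Sigma$ are called \emph{letters}. We set $x_j=0^d$ for $j\le0$ and for $j>m$.

For a word $z:\Z\to\Sigma$, its shift by $e$ is $z^e(j)=z(j+e)$. We write $\dist_I(z,w)$ for the number of $j\in I$ with $z(j)\ne w(j)$. An \emph{$r$-break} of $z$ is a position $j$ with $z(j)\ne z(j-r)$.

\subsection{Deletion channel for spiders}

Each non-root node is deleted independently with probability $q$, and each leg closes up. Empty legs disappear and the others keep their order. This is the \emph{unpadded} trace. The \emph{padded} trace of \cite{sy} extends each surviving leg to length $d$ with zeros, and then adds all-zero legs on the right until there are $m$ legs.

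Put $\delta=q^d$. For $a\in\Sigma$, let $P_a$ be the law of the trace of the leg $a$ conditioned on survival, padded or not according to the model. The channel thus deletes each letter with probability $\delta$ and replaces each remaining letter $a$ by a sample from $P_a$.

From one trace we can simulate a trace $Y_1,Y_2,\dots$ of the infinite word $(x_j)_{j>-n}$, by attaching independent traces of all-zero legs at both ends. This also works in the padded model, where the added legs look exactly like surviving all-zero legs.

For a word $w$, the symbol $\E_w$ denotes expectation over independent variables $Z_j\sim P_{w(j)}$, with no letters deleted. If $D$ is a function of $(Z_j)_j$, then $D_t$ is the same function applied to $(Z_{j+t})_j$. Hence $\E_wD_t=\E_{w^t}D$.

\subsection{Test functions for legs}

We use the following result on strings of length at most $d$.

\begin{theorem}[Burudgunte, Valiant, and Wang \cite{bvw}]\label{bvw}
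There is a constant $c_0$ such that, for every retention probability $p_0>0$ and every $\ell>1$, any $\ell$-bit string can be recovered with probability at least $2/3$ from $\exp(p_0^{-7/3}(\log_2\ell)^{c_0})$ traces.
\end{theorem}

If $N$ traces suffice, then the trace laws of two distinct strings are at total variation distance at least $1/(3N)$. We first show that such a bound survives padding.

\begin{lemma}\label{padding}
Fix $q_0\in(0,1)$. For distinct $a,b\in\Sigma$, the laws of their padded string traces at deletion probability $q_0$ are at total variation distance $\varepsilon\ge\exp(-(\log d)^{\mathcal O_{q_0}(1)})$.
\end{lemma}

\begin{proof}
If $a$ and $b$ have different numbers of ones, then counting ones gives $\varepsilon\ge(1-q_0)/d$. So suppose that both have $h\ge1$ ones. For $0\le k<h$, let $a_k$ be the part of $a$ strictly before its $(k+1)$-th last one. Let $\pi_k^a$ be the law of the unpadded trace of $a_k$ at deletion probability $q_1=(1+q_0)/2$. Define $b_k$ and $\pi^b_k$ likewise.

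Since $a_0\ne b_0$, there is an event $A$ with
\[
\pi_0^a(A)-\pi_0^b(A)\ge\exp(-(\log d)^{\mathcal O(1)}).
\]
This follows from \cref{bvw} if $a_0,b_0$ have the same length (length one being trivial), and from comparing mean trace lengths otherwise. Set
\[
H(y)=\sum_{k<h}y^k\big(\pi_k^a(A)-\pi_k^b(A)\big).
\]

Let $y\in[q_0,q_1]$, and process a padded trace as follows. Delete further bits to raise the deletion probability to $y$, and stop if no one remains. Otherwise erase the last one and everything after it. Then delete further bits to raise the deletion probability to $q_1$. Starting from $a$, the result lies in $A$ with probability $\sum_k(1-y)y^k\pi^a_k(A)$. Therefore $|H|\le\varepsilon/(1-q_1)$ on $[q_0,q_1]$.

On the disk $|y|\le(1+q_1)/2$ we have $|H|\le2/(1-q_1)$. Apply the two-constants theorem \cite{ransford} to this disk slit along $[q_0,q_1]$. It gives $|H(0)|\le2\varepsilon^\kappa/(1-q_1)$, where $\kappa=\kappa(q_0)>0$ is the harmonic measure of the slit seen from $0$. The lemma follows.
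\end{proof}

Next we separate one letter from three others simultaneously. The proof splits one trace into several independent traces, a device found in \cite[Theorem 3]{sddf} and \cite[Lemma 17]{bvw}.

\begin{lemma}\label{interp}
There are a constant $C_0=C_0(q)$ and an integer $B$ with
\[
(\log n)^2\le B\le\exp((\log\log n)^{C_0})
\]
for which the following holds in both models. For every $a\in\Sigma$ and every set $\mathcal B\subseteq\Sigma\setminus\{a\}$ of at most three letters, some function $f$ with $|f|\le B$ has mean $1$ under $P_a$ and mean $0$ under $P_b$ for all $b\in\mathcal B$.
\end{lemma}

\begin{proof}
It suffices to treat padded legs. Put $q_0=q^{1/3}$. Consider a random subset of $\{1,2,3\}$ containing each element independently with probability $1-q_0$. It is empty with probability $q$. Given a padded string trace at deletion probability $q$, draw such a subset for each of its bits, conditioned to be nonempty. Copy the bit to the strings indexed by that subset, and pad these strings. The results $X_1,X_2,X_3$ are independent padded traces at deletion probability $q_0$.

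Write $\mathcal B=\{b_k\}$. By \cref{padding}, there is a function $g_k$, bounded by $\exp((\log d)^{\mathcal O(1)})$, such that $g_k(X_k)$ has mean $1$ for the source $a$ and mean $0$ for the source $b_k$. Let $g$ be the conditional expectation of $\prod_kg_k(X_k)$ given the input trace. It has mean $1$ for the source $a$ and mean $0$ for each source $b_k$.

The input trace of a letter $b$ is a sample from $P_b$ with probability $1-\delta$, and is $0^d$ otherwise. So $f=(1-\delta)g+\delta g(0^d)$ has the required means. The bound on $B$ follows from $d=\mathcal O(\log n)$.
\end{proof}

\section{Proof of main result}

\subsection{Overview of the algorithm}

For each pair of candidate spiders we build a statistic whose mean tells them apart. The algorithm outputs the candidate that is consistent with all of its comparisons. Each statistic looks at a window around the first leg where the two candidates differ. This leg is displaced in the trace by roughly $\sqrt\lambda$ at most. Under \eqref{eq:range}, a window somewhat longer than $\sqrt\lambda$ loses few legs, and we can cancel the effect of those losses. What remains is a noisy word with a random shift.

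A union bound over all $2^n$ candidates would cost a factor $n$, which we cannot afford. We therefore distinguish two kinds of pairs. If the two windows are far from being shifts of each other, a bounded statistic separates them. Otherwise the statistic has a large variance, but for a given true spider only few such statistics occur.

\begin{example}
Suppose that all legs equal $b$ except for one leg $a$, whose position we seek. Let $f$ have mean $1$ on $a$ and mean $0$ on $b$. The sum $\sum_t t\,f(Z_t)$ over $|t|\le\sqrt\lambda$ estimates the position, with variance of order $\lambda^{3/2}$ up to powers of $B$. In the unpadded model we may instead wait for $a$ to appear intact, which gives variance of order $\lambda p^{-d}$. The proof shows that no pair of spiders is substantially harder.
\end{example}

With $B$ from \cref{interp}, set
\[
K=B^5,\qquad L=B\lceil\sqrt\lambda\,\rceil,\qquad G=B^6L,\qquad R=B^{12}L,\qquad W=6R.
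\]
We take $C>C_0$ in \eqref{eq:range}. Then, for large $n$,
\begin{equation}\label{eq:window}
W\le n^{0.4}\qquad\text{and}\qquad \delta W\le12B^{13}\sqrt{nq^{3d}}\le1.
\end{equation}
Note that $e^{-\Omega(B)}$ is negligible. Let $\Lambda=\lambda^{3/2}$ in the padded model, and $\Lambda=\lambda\min\{\sqrt\lambda,p^{-d}\}$ in the unpadded model.

\subsection{Reduction to a random shift}

\begin{definition}
A \emph{$k$-variant} of a word $z$ is a word $j\mapsto z(j+e_j)$, where $(e_j)$ is a nondecreasing integer sequence with $|e_j|\le kL$ and $\max e_j-\min e_j\le B$.
\end{definition}

Thus a variant is a shift of $z$ with at most $B$ letters removed.

\begin{lemma}\label{shift}
For each $1\le i\le m$ there is a random integer $S$ with $|S|\le L$, whose law does not depend on the spider, with the following property. To every function $\Phi$ of $(Z_j)_{|j|\le W}$ with $|\Phi|\le n^2$ one can associate a randomized function $\widehat\Phi$ of one trace such that, for every spider $x$ and $z(j)=x_{i+j}$,
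\[
\E\widehat\Phi\approx\mathcal M_z\Phi:=\E_S\,\E_{z^S}\Phi
\qquad\text{and}\qquad
\E\widehat\Phi^2=\mathcal O\Big(1+\max_w\E_w\Phi^2\Big).
\]
The maximum is over the $2$-variants $w$ of $z$.
\end{lemma}

\begin{proof}
Let $\iota_t$ be the index of the letter of $(x_j)_{j>-n}$ that produced $Y_t$. Put
\[
t_0=\lfloor(1-\delta)(n+i-W-1)\rfloor,\qquad S_0=\iota_{t_0}-(i-W-1).
\]
If $|S_0|>L$, then the number of deletions in one of two fixed initial segments, each of length at most $3n$, deviates from its mean by at least $L/2$. By Bernstein's inequality this has probability at most $2\exp(-\Omega(L^2/(\lambda+L)))$, which is negligible. Let $S$ have the law of $S_0$ conditioned on $|S_0|\le L$.

Put $N=2W+1$ and define
\[
\widehat\Phi=\sum_{t_0<t_1<\dots<t_N}(1-\delta)^{-N}\left(\frac{-\delta}{1-\delta}\right)^{t_N-t_0-N}\Phi(Y_{t_1},\dots,Y_{t_N}),
\]
where $t_0$ is fixed and the other indices are summed over. The absolute values of the weights sum to $(1-2\delta)^{-N}$, which is $\mathcal O(1)$ by \eqref{eq:window}.

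Condition on $\iota_{t_0}=j_0$, and group the terms by their source indices $j_1<\dots<j_N$. These letters all survive with probability $(1-\delta)^N$. Each other letter between $j_0$ and $j_N$ independently multiplies the expected weight by
\[
\delta+(1-\delta)\cdot\frac{-\delta}{1-\delta}=0.
\]
Only the tuple $j_0+1,\dots,j_0+N$ contributes, so $\E[\widehat\Phi\mid S_0]=\E_{z^{S_0}}\Phi$. This proves the first claim.

By Cauchy--Schwarz, $\E\widehat\Phi^2=\mathcal O(\E\,\Phi(Y_{t_1},\dots,Y_{t_N})^2)$, where the tuple is now drawn with probability proportional to its absolute weight. Such a draw skips each surviving letter independently with probability $\delta/(1-\delta)$. Hence each source letter after $j_0$ is omitted independently with probability $2\delta$. The probability that more than $B$ letters are omitted before $N$ are chosen is at most $(2\delta(N+B))^B/B!$, which is negligible. If this does not happen and $|S_0|\le L$, the chosen letters form the restriction of a $2$-variant of $z$ to $[-W,W]$. This proves the second claim.
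\end{proof}

Now fix distinct spiders $x,y$, taken in lexicographic order, and let $i$ be their first differing leg. Put $u(j)=x_{i+j}$ and $v(j)=y_{i+j}$. Then
\begin{equation}\label{eq:first}
u(j)=v(j)\quad\text{for }j<0,\qquad u(0)\ne v(0).
\end{equation}

\begin{definition}
A \emph{$V$-test} is a function $\Phi$ as in \cref{shift} such that $|\mathcal M_u\Phi-\mathcal M_v\Phi|\ge\frac12$ and $\E_w\Phi^2\le V$ for every $2$-variant $w$ of $u$ or $v$. The pair $x,y$ is \emph{close} if $\dist_{[-5R,5R]}(u,v^s)<K$ for some $|s|\le2L$, and \emph{far} otherwise.
\end{definition}

\subsection{Gates and detectors}

We start with a function that recognizes $u$ up to $K$ errors.

\begin{lemma}\label{gate}
For every $I\subseteq[-5R,5R]$ there is a $\{0,1\}$-valued function $\Gamma^I$ of $(Z_j)_{j\in I}$, called the \emph{gate} on $I$, such that:
\begin{itemize}
\item $\E_w\Gamma^I\approx1$ if $w$ agrees with $u$ on $I$;
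\item $\E_w\Gamma^I\approx0$ if $w$ is a $5$-variant of $u$ or $v$ and $\dist_I(w,u)\ge K$.
\end{itemize}
It depends only on the letters of $u$ and $v$ within distance $5L$ of $I$.
\end{lemma}

\begin{proof}
The $5$-variants of $u$ and $v$ have at most $2(10L+1)(2W+1)^B\le e^{B^2}$ restrictions to $I$. For each restriction $w$ at distance at least $K$ from $u$, choose $K$ positions where it differs from $u$. At each of them take a function from \cref{interp} with mean $1$ on $u(j)$ and mean $0$ on $w(j)$. Compare the sum of these $K$ functions with $K/2$. By Hoeffding's inequality, this comparison errs with probability at most $\exp(-K/(8B^2))=e^{-B^3/8}$ under either $u$ or $w$. Let $\Gamma^I=1$ exactly when all the sums exceed $K/2$, and take a union bound.
\end{proof}

\begin{lemma}\label{far}
A far pair has a $1$-test that depends only on the restrictions of $u,v$ to $[-6R,6R]$.
\end{lemma}

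\begin{proof}
Let $\Gamma$ be the gate on $[-5R,5R]$, and take $\Phi=\max_{|t|\le L}\Gamma_t$. Under $u^S$, the term $t=-S$ equals $1$ except with negligible probability. Under $v^S$, all terms vanish except with negligible probability, because $|S+t|\le2L$ and the pair is far.
\end{proof}

For close pairs we look for a function whose mean singles out one position in each word.

\begin{definition}
A \emph{detector} is a function $D$ of $(Z_j)_{|j|\le3R}$ with $|D|\le n$ such that, for $|e|\le4L$:
\begin{itemize}
\item $\E_uD\approx1$, and $\E_{u^e}D\approx0$ for $e\ne0$;
\item $\E_{v^e}D\approx0$, except possibly for one specified value $e=e_*\ne0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{weights}
For every detector there are weights $\psi(t)$ with $|\psi(t)|\le6L$, depending only on $i$ and $e_*$, such that
\begin{equation}\label{eq:Phi}
\Phi=\sum_{|t|\le3L}\psi(t)D_t
\end{equation}
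satisfies $|\Phi|\le n^2$, $\mathcal M_u\Phi\approx1$, and $\mathcal M_v\Phi\approx0$.
\end{lemma}

\begin{proof}
If there is no exceptional value, or if $|e_*|>2L$, let $\psi$ be the indicator of $|t|\le L$. Otherwise put $\psi(t)=(e_*-t-\E S)/e_*$. In the latter case
\[
\mathcal M_u\Phi\approx\E\psi(-S)=1,\qquad
\mathcal M_v\Phi\approx\E_{v^{e_*}}D\cdot\E\psi(e_*-S)=\E_{v^{e_*}}D\cdot\frac{\E(S-\E S)}{e_*}=0.
\]
The bound on $|\Phi|$ follows from \eqref{eq:window}.
\end{proof}

We will use the following consequence. Suppose that, for every value of $S$, the function \eqref{eq:Phi} satisfies $|\Phi|\le Q$ under $u^S$ and under $v^S$ except with negligible probability. Then truncating $\Phi$ to $[-Q,Q]$ gives a $Q^2$-test.

\subsection{Tests for close pairs}

\begin{lemma}\label{close}
A close pair has a $B^{28}\Lambda$-test that depends only on $i$ and the restrictions of $u,v$ to $[-4R,4R]$.
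\end{lemma}

\begin{proof}
We consider two cases.

\medskip\noindent\textbf{Case 1: for every $1\le r\le8L$, each of $u,v$ has at least $3K$ $r$-breaks in $[-2R,2R]$.}

Let $I=[-3R,3R]\setminus\{0\}$. For $z\in\{u,v\}$ and distinct $e,e'\in[-4L,4L]$ we have $\dist_I(z^e,z^{e'})\ge3K-1$. So among these shifts, no $u^e$ with $e\neq0$, and at most one $v^e$, is at distance less than $K$ from $u$ on $I$.

Take $f$ with mean $1$ on $u(0)$ and mean $0$ on $v(0)$, and put $D=\Gamma^If(Z_0)$. The two factors are independent and $\E_vD=0$, so $D$ is a detector. Under $u^S$ or $v^S$, at most one term of \eqref{eq:Phi} is nonzero, except with negligible probability. Truncation gives a $(6LB)^2$-test, which suffices since $L^2\le4B^2\lambda\le 4B^2\Lambda$.

\medskip\noindent\textbf{Case 2: for some $1\le r\le8L$, one of $u,v$ has fewer than $3K$ $r$-breaks in $[-2R,2R]$.}

Fix the least such $r$, and say \emph{break} for $r$-break. Changing one letter creates at most two breaks. Since the pair is close, each of $u,v$ therefore has at most $5K$ breaks in $[-R,R]$. By \eqref{eq:first}, the position $0$ is a break of at least one of them. From now on we use only these two facts and $u(0)\ne v(0)$, all of which are symmetric in $u,v$.

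\medskip\noindent\emph{Step 1: isolating a cluster of breaks.}
Starting from $0$, move right to the next break of either word as long as there is one within distance $G$. Do the same to the left. We obtain $-10KG\le\alpha\le0\le\beta\le10KG$ such that neither word has a break in $[\alpha-G,\alpha)$ or $(\beta,\beta+G]$. The interval $U=[\alpha-G,\beta+G]$ lies in $[-R/4,R/4]$.

For $z\in\{u,v\}$, let $z_-$ and $z_+$ be the $r$-periodic words that agree with $z$ on $[\alpha-G,\alpha)$ and on $(\beta-r,\beta+G]$, respectively. Call $z$ \emph{active} if it has a break in $[\alpha,\beta]$. If $z$ is not active, then $z=z_-=z_+$ on $U$. If $z$ is active, put
\[
\alpha_z=\min\{j\in U:z(j)\ne z_-(j)\},\qquad
\beta_z=\max\{j\in U:z(j)\ne z_+(j)\}.
\]
Then $\alpha_z$ and $\beta_z+r$ are its first and last breaks in $[\alpha,\beta]$. At least one word is active. Exchanging names if necessary, assume that $u$ is active and that, if $v$ is active too,
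\begin{equation}\label{eq:widest}
\beta_u-\alpha_u\ge\beta_v-\alpha_v.
\end{equation}

\medskip\noindent\emph{Step 2: the detector.}
Let $J=\{0,\alpha_u,\beta_u\}\subseteq[\alpha-8L,\beta]$. For $j\in J$ choose $f_j$ with mean $1$ on $u(j)$, subject to three further requirements:
\[
f_0\text{ has mean }0\text{ on }v(0),\quad
f_{\alpha_u}\text{ has mean }0\text{ on }u_-(\alpha_u),\quad
f_{\beta_u}\text{ has mean }0\text{ on }u_+(\beta_u).
\]
By \cref{interp} we can do this with $|f_j|\le B$, even if some of the three positions coincide. Put $F=\prod_{j\in J}f_j(Z_j)$.

For $z\in\{u,v\}$ and $|e|\le4L$, call $(z,e)$ \emph{in phase} if $z_-^e=u_-$ and $z_+^e=u_+$. Let
\[
I_0=[\alpha-G+4L,\ \alpha-9L]\cup[\beta+4L,\ \beta+G-4L].
\]
The word $z^e$ agrees with $z_-^e$ on the first interval and with $z_+^e$ on the second. Each interval has at least $Kr$ points. Hence $\dist_{I_0}(z^e,u)$ is $0$ if $(z,e)$ is in phase, and is at least $K$ otherwise.

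Suppose that $(z,e)$ is in phase and $\E_{z^e}F\ne0$. Then
\[
z(\alpha_u+e)\ne u_-(\alpha_u)=z_-(\alpha_u+e),\qquad
z(\beta_u+e)\ne u_+(\beta_u)=z_+(\beta_u+e).
\]
So $z$ is active and $\alpha_z-\alpha_u\le e\le\beta_z-\beta_u$. By \eqref{eq:widest}, this forces
\begin{equation}\label{eq:unique}
e=\alpha_z-\alpha_u.
\end{equation}
Also $\E_uF=1$ and $\E_vF=0$. Now let $I_0\subseteq I\subseteq[-R,R]\setminus J$. The gate $\Gamma^I$ is independent of $F$ and rejects every $(z,e)$ that is not in phase. It follows that $D=\Gamma^IF$ is a detector. This argument uses only the prescribed means of the $f_j$ and the bound $|F|\le n$.

\medskip\noindent\emph{Step 3: a bound for both models.}
Take $I=I_0$, and fix $z\in\{u,v\}$ and the value of $S$. Under $z^S$, except with negligible probability, \eqref{eq:Phi} equals
\[
\Phi'=\sum_{|t|\le3L,\ (z,S+t)\text{ in phase}}\psi(t)F_t.
\]
By \eqref{eq:unique}, at most one term has nonzero mean, so $|\E_{z^S}\Phi'|\le6LB^3$. The sum depends on at most $21L$ independent variables. Each occurs in at most three terms, so changing it alters the sum by at most $36LB^3$. McDiarmid's inequality gives $|\Phi'|\le B^4L^{3/2}$ except with probability $2e^{-\Omega(B^2)}$. Truncation yields a $B^8L^3$-test. This proves the lemma whenever $\Lambda=\lambda^{3/2}$.

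\medskip\noindent\emph{Step 4: unpadded traces with $p^{-d}<\sqrt\lambda$.}
Take $I=[-R,R]\setminus J$, and replace $f_{\alpha_u}$ by
\[
f_{\alpha_u}(Z)=(1-\delta)p^{-d}\,\mathbf 1[Z=u(\alpha_u)].
\]
This has mean $1$ on $u(\alpha_u)$ and vanishes almost surely on every other letter. Thus $D$ is still a detector, and $\E_wD_t^2\le B^4p^{-d}$ for all $w$ and $t$.

Let $w$ be a $2$-variant of $u$ or $v$, and put
\[
A=\{t:|t|\le3L,\ \dist_I(w^t,u)<K,\ w(\alpha_u+t)=u(\alpha_u)\}.
\]
Each $w^t$ with $|t|\le 3L$ is a $5$-variant. So under $w$, all terms of \eqref{eq:Phi} with $t\notin A$ vanish except with negligible probability.

We claim that $|A|\le9K^2$. Let $t\in A$. Then $w^t$ and $u$ differ at no more than $K+2$ points of $[-R,R]$. In particular, $w$ has at most $5K+2(K+2)\le8K$ breaks in $[-R/2,R/2]$. For $1\le k\le K+3$ we have
\[
u(\alpha_u-kr)=u_-(\alpha_u)\ne u(\alpha_u),
\]
and $w^t$ agrees with $u$ at one of these $K+3$ positions. For that $k$ we get $w(\alpha_u+t-kr)\ne w(\alpha_u+t)$. Hence $\alpha_u+t-k'r$ is a break of $w$ in $[-R/2,R/2]$ for some $0\le k'\le K+2$. The break and $k'$ determine $t$, so $|A|\le8K(K+3)\le9K^2$.

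By the triangle inequality in $L^2$,
\[
\E_w\Phi^2\le(9K^2)^2(6L)^2B^4p^{-d}+o(1)\le B^{28}\lambda p^{-d}.
\]
Thus $\Phi$ is a $B^{28}\Lambda$-test.

\medskip
Every choice made in either case can be made by a fixed rule from $i$ and the restrictions of $u,v$ to $[-4R,4R]$.
\end{proof}

\subsection{The lower bound}

As in the string lower bounds of \cite{bkkm,hl,chaselower}, we move a single defect inside a repetitive word. Here the defect is a leg that is hard to notice after deletions. For probability laws $P,Q$ write
\[
\Delta(P,Q)=\sum\frac{(P-Q)^2}{P+Q}\le2.
\]
This divergence does not increase under processing, and it dominates $\sum(\sqrt P-\sqrt Q)^2$. Consequently, distinguishing $P$ from $Q$ with success probability $2/3$ requires $\Omega(1/\Delta(P,Q))$ samples.

\begin{lemma}\label{lower}
Let $M=\lfloor m/2\rfloor$ and $\nu=M\delta$, and suppose that $\nu\ge1$. There are two distinct spiders whose trace laws satisfy $\Delta=\mathcal O(\nu^{-3/2})$ in the padded model, and $\Delta=\mathcal O(\nu^{-3/2}+p^d\nu^{-1})$ in the unpadded model.
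\end{lemma}

\begin{proof}
Put $a=0^d$ and $b=10^{d-1}$, and consider the words
\[
x=b^{M-1}a\,b^M,\qquad y=b^Ma\,b^{M-1}.
\]
If $m$ is odd, append the same known leg to both; its trace can be simulated. We reveal the list of surviving legs and whether the leg $a$ survived. In the unpadded model we also reveal whether it survived intact. If $a$ is lost, the two conditional laws coincide, so suppose that it survives.

Say that $M-k$ legs survive to its left and $M-k'$ to its right. Let $\phi$ be the mass function of $\Bin(M,\delta)$. The pair $(k,k')$ has probability $\phi(k)\phi(k')k/\nu$ under $x$, and $\phi(k)\phi(k')k'/\nu$ under $y$. In both cases $s=k+k'$ has the law of $1+\Bin(2M-1,\delta)$. Hence $\nu\le s\le M$ except with probability $2e^{-\Omega(\nu)}$. Given such an $s$, the laws of $k$ are
\[
\pi_x(k)=\frac{2k}{s}h(k),\qquad \pi_y(k)=\frac{2(s-k)}{s}h(k),\qquad
h(k)=\frac{\binom sk\binom{2M-s}{M-k}}{\binom{2M}M}.
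\]
The hypergeometric law $h$ has mean $s/2$ and variance at most $s/4$. Stirling's formula gives $\max h=\mathcal O(s^{-1/2})$. Therefore
\begin{equation}\label{eq:hyper}
\pi_x+\pi_y=2h,\qquad \sum_k\frac{(\pi_x-\pi_y)^2}{h}\le\frac4s,\qquad
\sum_k(\pi_x-\pi_y)^2=\mathcal O(s^{-3/2}).
\end{equation}

In the unpadded model, $a$ is intact with probability $p^d$. In that event we reveal $k$, and \eqref{eq:hyper} bounds the conditional divergence by $2/s$.

In the remaining cases, let $\rho$ be the density, with respect to $P_b$, of the conditional law of the trace of $a$. It has mean $1$ under $P_b$, and we claim that its second moment is $\mathcal O(1)$. In the padded model this holds because $P_b(0^d)=(q-\delta)/(1-\delta)\ge q/2$. In the unpadded model,
\[
\rho(0^\ell)=\frac{1-\delta}{1-\delta-p^d}\cdot\frac d{d-\ell}\qquad(1\le\ell<d),
\]
and $\rho=0$ elsewhere. The second moment of $\rho$ under $P_b$ is its mean under the conditional law of the trace of $a$. This is $\mathcal O(\E[d/(1+\Bin(d,q))])=\mathcal O(1)$.

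Take as reference measure $2M-s+1$ independent samples from $P_b$, and let $\rho_k$ be the value of $\rho$ on sample number $M-k+1$. The two conditional trace laws have densities $H_x=\sum_k\pi_x(k)\rho_k$ and $H_y=\sum_k\pi_y(k)\rho_k$. By independence and \eqref{eq:hyper},
\[
\E(H_x-H_y)^2=\operatorname{Var}(\rho)\sum_k(\pi_x-\pi_y)^2=\mathcal O(s^{-3/2}).
\]
Moreover $H_x+H_y=2\sum_kh(k)\rho_k$ is a sum of independent nonnegative variables with total mean $2$. The Chernoff argument with $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives
\[
\mathbb P(H_x+H_y<1)\le\exp\left(-\frac1{8\,\E\rho^2\sum_kh(k)^2}\right)=e^{-\Omega(\sqrt s)}.
\]
The ratio $(H_x-H_y)^2/(H_x+H_y)$ is at most $1$ on this event, and at most $(H_x-H_y)^2$ off it. The conditional divergence is therefore $\mathcal O(s^{-3/2})$.

The fate of $a$ and the value of $s$ have the same joint law under $x$ and $y$. Averaging over them proves the lemma.
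\end{proof}

\subsection{Completing the proof}

Since $\nu=\Theta(\lambda/d)$, the lower bounds in \cref{main} follow from \cref{lower} when $\nu\ge1$. When $\nu<1$ they hold because at least one trace is needed.

For the upper bounds, take $T_0=\lceil B^{35}\Lambda\rceil$ traces. For each pair of distinct spiders, choose a test by \cref{far} or \cref{close}, and form $\widehat\Phi$ by \cref{shift}. The means of $\widehat\Phi$ under the two spiders differ by at least $1/3$. For a $V$-test, estimate the mean of $\widehat\Phi$ by the median of its averages over groups of $\Theta(V)$ traces. Pairs with the same $i$, $\Phi$, and $V$ share one estimate. If the true spider belongs to the pair, then Chebyshev's and Hoeffding's inequalities show that the error exceeds $1/10$ with probability at most $\exp(-\Omega(T_0/V))$.

Call a candidate \emph{consistent} if, for every pair containing it, the estimate is within $1/10$ of the mean that this candidate predicts. Two distinct candidates cannot both be consistent. The algorithm outputs the consistent candidate if there is one.

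It remains to show that the true spider $x$ is consistent with probability at least $1-1/n$. We count the distinct estimates that involve it.

A test for a far pair is determined by $i$ and two words of length $12R+1$. So there are at most $m\,2^{2d(12R+1)}\le\exp(B^{14}\Lambda)$ of them, and each has $V=1$.

For a close pair containing $x$, specify $i$, which of $u,v$ comes from $x$, the shift $s$, and the fewer than $K$ positions and letters at which the shifted words differ. Together with $x$, these data determine both $u$ and $v$ on $[-4R,4R]$. So the number of tests is at most
\[
2m(4L+1)\big((10R+2)2^d\big)^K\le\exp(B^6),
\]
and each has $V=B^{28}\Lambda$.

The probability that $x$ is not consistent is therefore at most
\[
\exp\big(B^{14}\Lambda-\Omega(B^{35}\Lambda)\big)+\exp\big(B^6-\Omega(B^7)\big)\le\frac1n.
\]
Finally, $T_0\le\Lambda\exp((\log\log n)^C)$ for large $n$, because $C>C_0$. This proves \cref{main}.\qed

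\section{Conclusion}

For $(\frac13+\varepsilon)\log_{1/q}n\le d\le\log_{1/q}n$, the number of traces needed to reconstruct a spider is now known up to a factor $\exp((\log\log n)^{\mathcal O(1)})$, for every fixed $q$ and with or without padding. Up to that factor, the hardest task is to locate one unusual leg among identical ones.

Two questions remain. The first is the exponent for $d\sim\theta\log_{1/q}n$ with $\theta<\frac13$. In that range the weights in \cref{shift} have total mass $\exp(\Theta(\delta W))$, which is superpolynomial, so a different reduction is needed. The second is whether the number of traces in \cref{main} can be attained in polynomial time.

\begin{thebibliography}{99}

\bibitem{bkkm} T.~Batu, S.~Kannan, S.~Khanna, and A.~McGregor. Reconstructing strings from random traces. In \emph{SODA}, 2004.

\bibitem{bvw} A.~Burudgunte, P.~Valiant, and H.~Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

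\bibitem{chaselower} Z.~Chase. New lower bounds for trace reconstruction. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 57, 2021.

\bibitem{chaseupper} Z.~Chase. Separating words and trace reconstruction. In \emph{STOC}, 2021.

\bibitem{cdlss} X.~Chen, A.~De, C.~H. Lee, R.~A. Servedio, and S.~Sinha. Polynomial-time trace reconstruction in the low deletion rate regime. In \emph{ITCS}, 2021. arXiv:2012.02844.

\bibitem{drr} S.~Davies, M.~Z. R\'acz, and C.~Rashtchian. Reconstructing trees from traces. \emph{Ann. Appl. Probab.}, 31(6):2772--2810, 2021.

\bibitem{dos} A.~De, R.~O'Donnell, and R.~A. Servedio. Optimal mean-based algorithms for trace reconstruction. \emph{Ann. Appl. Probab.}, 29(2):851--874, 2019.

\bibitem{hl} N.~Holden and R.~Lyons. Lower bounds for trace reconstruction. \emph{Ann. Appl. Probab.}, 30(2):503--525, 2020.

\bibitem{levenshtein} V.~I. Levenshtein. Efficient reconstruction of sequences. \emph{IEEE Trans. Inform. Theory}, 47(1):2--22, 2001.

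\bibitem{np} F.~Nazarov and Y.~Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In \emph{STOC}, 2017.

\bibitem{oaiupper} OpenAI. A latest-anchor induction with spectrally compact masks for worst-case trace reconstruction. Preprint, \texttt{github.com/openai/math}, October 2026.

\bibitem{oailower} OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{pz} Y.~Peres and A.~Zhai. Average-case reconstruction for the deletion channel: subpolynomially many traces suffice. In \emph{FOCS}, 2017.

\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{robson} J.~M. Robson. Separating strings with small automata. \emph{Inform. Process. Lett.}, 30(4):209--214, 1989.

\bibitem{rubinstein} I.~Rubinstein. Average-case to (shifted) worst-case reduction for the trace reconstruction problem. arXiv:2207.11489, 2022.

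\bibitem{sddf} S.~R. Srinivasavaradhan, M.~Du, S.~Diggavi, and C.~Fragouli. Algorithms for reconstruction over single and multiple deletion channels. arXiv:2005.14388, 2020.

\bibitem{sy} A.~Sun and W.~Yue. The trace reconstruction problem for spider graphs. arXiv:2209.08166, 2022.

\end{thebibliography}

\end{document}
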